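# Augmented Lagrangians with Galerkin inner solvers: a Lebesgue constant gives the sharp tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method with a fixed penalty $\rho$ for strictly convex quadratic programs with independent equality constraints. The inner loop stops when the gradient norm is at most $M$ times the feasibility error. We assume that the accepted gradient is orthogonal to the last $\ell\ge1$ primal corrections. In exact arithmetic, warm-started conjugate gradients have this property with $\ell=1$, and recycling earlier corrections gives any $\ell$. We prove that all such runs converge, on all problems whose Hessian has smallest eigenvalue $\lambda$, if and only if
$$M<(1+\Lambda_{\ell+1})\sqrt{\rho\lambda/2},$$
where $\Lambda_n$ is the Lebesgue constant of interpolation at $n$ Chebyshev points. Below the bound, convergence is R-linear. For every $\ell\ge2$, recycled conjugate gradients with a suitable fixed preconditioner and suitable starting vectors fail at the bound itself.

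**AMS classification:** Primary 90C20; Secondary 65K05, 65F10, 41A05

**Key words and phrases:** Augmented Lagrangians, adaptive precision control, conjugate gradients, subspace recycling, Lebesgue constant

## 1 Introduction

Consider the problem
$$\text{minimize}\quad h(x)=\tfrac12x^TBx-c^Tx\qquad\text{subject to}\quad Dx=d,\tag{1.1}$$
where $B\in\mathbb R^{p\times p}$ is symmetric positive definite with smallest eigenvalue $\lambda$, and $D\in\mathbb R^{m\times p}$ has full row rank. The method of multipliers alternates between minimizing
$$L(x,\mu,\rho)=h(x)+\mu^T(Dx-d)+\tfrac\rho2\|Dx-d\|^2$$
in $x$ and updating $\mu$. Dostál, Friedlander and Santos [5], following an idea of Hager [11], end the minimization as soon as $g=\nabla_xL$ satisfies
$$\|g(x,\mu,\rho)\|\le M\|Dx-d\|.\tag{1.2}$$
They prove convergence and boundedness of an adaptively increased penalty. Their computations use conjugate gradients in the inner loop, but their analysis uses only (1.2).

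Conjugate gradients provide more than (1.2): the final gradient is orthogonal to the correction just made. If earlier corrections are kept in the search space, as is common for sequences of linear systems [9, 14], it is orthogonal to those too. We ask how large $M$ may be when the inner solver has this property.

Earlier results bound the size of the inner error. Dostál [3], [4] showed that $M^2\le\rho\lambda$ suffices for convergence, whatever the conditioning of $D$. An elementary estimate of Fejér type, recalled after (2.5), extends this range to $M^2<2\rho\lambda$. Elman and Golub [8] use a tolerance similar to (1.2) for the Uzawa method. The relative criterion of Eckstein and Silva [7], whose rate is analysed in [15], covers general convex programs, but it contains an additional term with an auxiliary sequence. We know of no analysis of (1.2) that uses the orthogonality supplied by the inner solver.

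The answer involves the numbers
$$\Lambda_n=\frac1n\sum_{j=1}^n\csc\frac{(2j-1)\pi}{2n}=\frac1n\sum_{j=1}^n\cot\frac{(2j-1)\pi}{4n}=\frac2\pi\log n+O(1),$$
which are the Lebesgue constants of interpolation at the zeros of the Chebyshev polynomials [1]. If $\rho$ is fixed and the gradient is orthogonal to the last $\ell$ corrections, the worst-case threshold for $M$ is exactly
$$M_\ell=(1+\Lambda_{\ell+1})\sqrt{\rho\lambda/2}.\tag{1.3}$$
In particular, warm-started conjugate gradients with any symmetric positive definite preconditioner give convergence for $M^2<(\frac32+\sqrt2)\rho\lambda$. Every pair $M,\rho$ becomes admissible if enough corrections are recycled, but in the worst case the number needed is exponential in $M/\sqrt{\rho\lambda}$.

Three general ideas are borrowed. The frequency-domain argument comes from integral quadratic constraints [12, 13]. Attaching multipliers to orthogonality relations comes from performance estimation [2, 6]. Rotating orbits serve as counterexamples in [10]. Our contribution is the explicit optimal multiplier and the matching orbit for every $\ell$.

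Section 2 gives the algorithm and the basic inequality. Section 3 proves convergence for $M<M_\ell$, and Section 4 proves sharpness. Section 5 contains numerical values and an example, and Section 6 concludes. Arithmetic is exact throughout, and we use the following notation:

- $(\widehat x,\widehat\mu)$ is the Kuhn–Tucker pair of (1.1).
- $\beta_1$ is the smallest eigenvalue of $DB^{-1}D^T$, and $\kappa=M^2/(\rho\lambda)$.
- $n=\ell+1$ and $\Gamma=1+\Lambda_n$, so that $M<M_\ell$ means $\kappa<\Gamma^2/2$.
- $z=e^{i\theta}$, $z^{1/2}=e^{i\theta/2}$ and $\sigma=\sin(\theta/2)$.
- $s=1/(1-\bar z)=z^{1/2}/(2i\sigma)$, so that $\operatorname{Re}s=\frac12$.

## 2 Algorithm with a Galerkin Inner Solver

**Algorithm 2.1.** Given $\ell\ge1$, $M>0$, $\rho>0$, $\mu^0\in\mathbb R^m$ and $x^{-1},\dots,x^{-\ell}\in\mathbb R^p$, which may coincide, set $k=0$.

*Step 1.* {Inner iteration.} Find $x^k$ such that $r^k=g(x^k,\mu^k,\rho)$ satisfies
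$$\|r^k\|\le M\|Dx^k-d\|,\tag{2.1}$$
$$(r^k)^T(x^k-x^{k-j})=0,\qquad j=1,\dots,\ell.\tag{2.2}$$

*Step 2.* {Multiplier update.} Set $\mu^{k+1}=\mu^k+\rho(Dx^k-d)$, increase $k$ by one and go to Step 1.

Our main example of Step 1 is the following.

**Algorithm 2.2.** Let $K$ be symmetric positive definite and let $\mathcal A_k$ be the affine hull of $x^{k-1},\dots,x^{k-\ell}$. For $i=0,1,\dots$, let $x^{k,i}$ minimize $L(\cdot,\mu^k,\rho)$ on
$$\mathcal A_k+\operatorname{span}\{Kg^{k,j}:0\le j<i\},\qquad g^{k,j}=g(x^{k,j},\mu^k,\rho).$$
Take as $x^k$ the first $x^{k,i}$ with $i\ge1$ that satisfies (2.1).

For $\ell=1$ this is the preconditioned conjugate gradient method started at $x^{k-1}$. For $\ell\ge2$ it is the deflated method of [14], with the previous $\ell-1$ corrections spanning the deflation space. Every $x^{k,i}$ satisfies (2.2). The search space grows while the gradient is nonzero, so the loop is finite and Algorithm 2.1 is well defined.

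We work with the scaled quantities
$$e_k=B^{1/2}(x^k-\widehat x),\quad y_k=\rho^{-1/2}(\mu^k-\widehat\mu),\quad u_k=\rho^{1/2}(Dx^k-d),\quad r_k=B^{-1/2}r^k,$$
and with the matrices $E=\rho^{1/2}DB^{-1/2}$ and $A=I+E^TE$. They satisfy
$$u_k=Ee_k=y_{k+1}-y_k,\qquad r_k=e_k+E^Ty_{k+1},\tag{2.3}$$
$$\|r_k\|^2\le\kappa\|u_k\|^2,\qquad\langle r_k,e_k-e_{k-j}\rangle=0\quad(1\le j\le\ell).\tag{2.4}$$
From (2.3) alone we get
$$\|y_{k+1}\|^2-\|y_k\|^2=2\langle r_k,e_k\rangle-2\|e_k\|^2-\|u_k\|^2.\tag{2.5}$$
The right side is at most $\frac12\|r_k\|^2-\|u_k\|^2$. This gives the range $\kappa<2$ mentioned above, which is formally the case $\ell=0$ of (1.3). The next theorem lets us use the orthogonality.

**Theorem 2.3.** *There are real numbers $\pi_1,\dots,\pi_\ell$, depending only on $\ell$, with the following property. If the sequences $e_k,y_k$, $k\in\mathbb Z$, are absolutely summable and satisfy (2.3), then*
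$$\sum_{k\in\mathbb Z}\Big(\|r_k\|^2-\frac{\Gamma^2}2\|u_k\|^2+\sum_{j=1}^\ell\pi_j\langle r_k,e_{k-j}-e_k\rangle\Big)\ge0.\tag{2.6}$$

The proof rests on two lemmas. For $1\le j\le n$ put $\tau_j=(2j-1)\pi/n$ and $\phi_j=(\theta-\tau_j)/2$. Define the following functions of $\theta$:
$$C=\cos\frac{n\theta}2,\qquad U=\sin\frac{(n-1)\theta}2,\qquad H=\frac1n\sum_{j=1}^n\csc\phi_j,$$
$$F=\Gamma+H\cos\frac\theta2,\qquad f=CF,\qquad\eta=F+\frac UC.$$
Primes on these functions denote derivatives in $\theta$. We use the elementary identities
$$\sum_j\cot\phi_j=-n\tan\frac{n\theta}2,\qquad\sum_j\csc^2\phi_j=\frac{n^2}{C^2},\qquad\sum_j\csc\phi_j\cot\phi_j=-2nH',\tag{2.7}$$
$$U-iz^{1/2}C=-iz^{n/2}\cos\frac\theta2.\tag{2.8}$$
Finally, let $\delta=\frac1n\sum_j\sin(\tau_j/2)=1/(n\sin\frac\pi{2n})<1$.

**Lemma 2.4.** *(i) The function $\chi(z)=z^{n/2}f=\frac12(1+z^n)F$ is a real polynomial of degree $n$, with $\chi(0)=(\Gamma-\delta)/2$ and $\chi(1)=1$. Moreover, $F(\pi)=\Gamma$ for even $n$ and $F(\pi)=\Gamma-1/n$ for odd $n$.*

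*(ii) The zeros of $\chi$ are simple. They are $-1$ if $n$ is odd, and the points $e^{\pm i\theta_j}$, $1\le j\le\lfloor n/2\rfloor$. Here $\tau_{j-1}<\theta_j<\tau_j$ with $\tau_0=0$, $F(\theta_j)=0$ and $F'(\theta_j)<0$.*

*(iii) The function $\eta$ extends smoothly to $[0,2\pi]$. It satisfies $0<\eta\le\Gamma$ on $[0,\pi]$, and $\eta(\pi)=\Lambda_n$.*

**Proof:** Since $\tau_{n+1-j}=2\pi-\tau_j$, the functions $H$ and $F$ are even. Also $F(0)=\Gamma-\Lambda_n=1$, and
$$H=\frac{2iz^{1/2}}n\sum_j\frac{e^{i\tau_j/2}}{z-e^{i\tau_j}}.\tag{2.9}$$
Hence $F$ is rational in $z$, with at most simple poles, all at roots of $z^n=-1$. Its value at $z=0$ and at $z=\infty$ is $\Gamma-\delta$. It is real and even on the unit circle, so the claims about $\chi$ in (i) follow.

Put $\xi=\cot^2(\theta/2)$ and $\xi_j=\cot^2(\tau_j/2)$. Pairing the indices $j$ and $n+1-j$ gives
$$F=\Gamma+\frac1n\sum_j\csc\frac{\tau_j}2\cdot\frac{\xi}{\xi_j-\xi}.$$
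This yields $F(\pi)$. It also shows that $F'<0$ on $(0,\pi)$ away from the poles $\tau_j$. Thus $F$ has a zero in each of the intervals listed in (ii). For odd $n$ we also have $\chi(-1)=0$, and this accounts for all $n$ zeros.

We have $U/C=\cos\frac\theta2\tan\frac{n\theta}2-\sigma$, so (2.7) gives
$$\eta=\Gamma-\sigma+\cos\frac\theta2\cdot\frac1n\sum_j\tan\frac{\phi_j}2.$$
The right side is smooth on $[0,2\pi]$. On $[0,\pi]$, the mean of the tangents increases from $-\Lambda_n$ to $0$. This proves (iii). $\square$

**Lemma 2.5.** *There is a real polynomial $P$ of degree at most $\ell$, with $P(1)=1$ and $\operatorname{Re}P\ge0$ on the unit circle, such that for all $a>0$ and $0<\theta<2\pi$,*
$$\frac{|a+s|^2}a+\operatorname{Re}\big((P(z)-1)(a+s)\big)\ge\frac{\Gamma^2}2.\tag{2.10}$$
*Equality holds if $f(\theta)=0$ and $1/a=2\sigma\eta(\theta)$.*

**Proof:** Using $U=\eta C-f$, define
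$$q_j=\frac C{n\sin\phi_j},\qquad v_j=\frac{U+f\cos\phi_j}{n\sin\phi_j}=\eta q_j-\frac fn\tan\frac{\phi_j}2.\tag{2.11}$$
Both numerators are entire in $\theta$, vanish at $\tau_j$, and at most change sign under $\theta\mapsto\theta+2\pi$. Hence $q_j$ and $v_j$ are entire. By (2.7), $\sum q_j^2=1$ and
$$G:=\sum_jv_jq_j=\frac UC-\frac2nCfH',\qquad X:=\sum_jv_j^2+\frac{f^2}n=\frac{U^2}{C^2}+F^2-\frac4nUfH'.$$
Put $R=X-2iz^{1/2}G$. Completing the square and using (2.8), we obtain
$$R=z+F^2-z^{2n-1}\Big(\frac{1+z}{1+z^n}\Big)^2+\frac{4i}n\,\chi(z)\,H'\cos\frac\theta2.\tag{2.12}$$
By (2.9), $H'\cos\frac\theta2$ is rational in $z$ and bounded at $0$ and $\infty$. So $R$ is rational in $z$, bounded at $0$ and $O(z^n)$ at infinity. It has no pole at a finite $z\ne0$, because it is entire in $\theta$. Therefore $R$ is a polynomial in $z$ of degree at most $n$. Its coefficients are real because $X$ is even and $G$ is odd.

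At $z=1$ we have $R=X(0)=1$. We claim that $R=\Gamma^2-1$ at $z=-1$. For even $n$ this is immediate from (2.12). For odd $n$, let $\theta=\pi+\varepsilon$ with $\varepsilon\to0$. Then $\chi\sim-\frac12in\varepsilon F(\pi)$ and $H'\cos\frac\theta2\sim1/(n\varepsilon)$. Thus (2.12) tends to
$$-1+F(\pi)^2+\frac1{n^2}+\frac2nF(\pi)=\Gamma^2-1.$$
It follows that
$$P(z)=\frac{2R+(\Gamma^2-1)(z-1)}{1+z}$$
is a real polynomial of degree at most $\ell$ with $P(1)=1$. On the unit circle,
$$P\cos\frac\theta2=z^{-1/2}X+i\big((\Gamma^2-1)\sigma-2G\big).$$
The real part gives $\operatorname{Re}P=X\ge0$. Multiplying by $z^{1/2}$ and taking imaginary parts gives $\operatorname{Im}(z^{1/2}P)=(\Gamma^2-1)\sigma-2G$. Both relations extend to $\theta=\pi$ by continuity. Hence
$$\operatorname{Re}(sP)=\frac{\Gamma^2-1}2-\frac G\sigma.$$
With $t=1/(2\sigma a)$, the left side of (2.10) therefore equals
$$\frac{\Gamma^2}2+a(X-2Gt+t^2)=\frac{\Gamma^2}2+a\Big(\sum_j(v_j-tq_j)^2+\frac{f^2}n\Big).$$
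By (2.11), all the squares vanish when $f=0$ and $t=\eta$. $\square$

**Proof of Theorem 2.3:** Write $P(z)-1=\sum_{j=1}^\ell\pi_j(z^j-1)$. Put $\tilde e=\sum_ke_kz^{-k}$, and define $\tilde u$ and $\tilde r$ likewise. For $z\neq1$, (2.3) gives $\tilde u=E\tilde e$ and $\tilde r=\tilde e+sE^T\tilde u$. Hence
$$\tilde e^*\tilde r=\|\tilde e\|^2+s\|\tilde u\|^2.$$
By Parseval's identity, the sum in (2.6) is the mean over the circle of
$$\|\tilde r\|^2-\frac{\Gamma^2}2\|\tilde u\|^2+\operatorname{Re}\big((P-1)\tilde e^*\tilde r\big).$$
Where $\tilde u=0$, this expression equals $\|\tilde e\|^2\operatorname{Re}P\ge0$. Elsewhere put $a=\|\tilde e\|^2/\|\tilde u\|^2>0$. The Cauchy–Schwarz inequality gives $\|\tilde r\|^2\ge\|\tilde u\|^2|a+s|^2/a$, so the expression is nonnegative by (2.10). $\square$

## 3 Global Convergence

We measure the error at the start of iteration $k$ by
$$V_k=\|e_{k-1}\|_A^2+\|y_k\|^2=\|x^{k-1}-\widehat x\|_B^2+\rho\|Dx^{k-1}-d\|^2+\rho^{-1}\|\mu^k-\widehat\mu\|^2.$$

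**Lemma 3.1.** *Every run of Algorithm 2.1 satisfies $V_{k+1}\le15V_k$.*

**Proof:** Put $\bar e=-A^{-1}E^Ty_k$. Then $r_k=A(e_k-\bar e)$ and $\|\bar e\|_A\le\|y_k\|$. The relation $\langle r_k,e_k-e_{k-1}\rangle=0$ gives $\|e_k-\bar e\|_A\le\|e_{k-1}-\bar e\|_A$. Hence
$$\|e_k\|_A\le\|e_{k-1}\|_A+2\|y_k\|,\qquad\|y_{k+1}\|\le\|e_{k-1}\|_A+3\|y_k\|.$$
Squaring and adding proves the lemma. $\square$

**Theorem 3.2.** *Let $M<M_\ell$. There is a constant $c_0$, depending only on $\ell$ and $\kappa$, such that every run of Algorithm 2.1 satisfies*
$$\sum_{k\ge0}\big(\|x^k-\widehat x\|_B^2+\rho\|Dx^k-d\|^2\big)\le c_0V_0,\tag{3.1}$$
$$V_k\le c_0\exp\big(-k\min\{1,\rho\beta_1\}/c_0\big)\,V_0.\tag{3.2}$$

**Proof:** The constants $c_1,c_2,\dots$ depend only on $\ell$ and $\kappa$.

We first embed a finite part of the run in a summable sequence. Fix $N>\ell$ and put $T=(I+EE^T)^{-1}$, so that $\|T\|<1$. Keep $e_1,\dots,e_N$ and $y_1,\dots,y_{N+1}$, and define the other terms by
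$$y_{k+1}=Ty_k,\quad e_k=-E^Ty_{k+1}\quad(k>N),\qquad\quad y_k=Ty_{k+1},\quad e_k=E^Ty_k\quad(k\le0).$$
The new sequences are absolutely summable, and $Ee_k=y_{k+1}-y_k$ for all $k$. Define $u_k$ and $r_k$ by (2.3). Then $r_k=0$ for $k>N$.

For $k\le0$ we have $\|y_{k+1}\|^2-\|y_k\|^2\ge2\|e_k\|^2$, so $\sum_{k\le0}\|e_k\|^2\le V_1/2$. Furthermore, $r_k=e_k+e_{k+1}$ for $k<0$, and $r_0=e_0+E^Ty_1$. Relations (2.3) and (2.4) for the original run at $k=0$ give $\|E^Ty_1\|^2\le(1+\kappa)V_1$. Together with Lemma 3.1, these bounds show that the new sequences satisfy
$$\sum_{k\le\ell}\big(\|e_k\|^2+\|r_k\|^2\big)\le c_1V_0.$$

Now apply (2.6). The terms with $k\le\ell$ contribute at most $c_2V_0$, and those with $k>N$ are nonpositive. For $\ell<k\le N$, the relations (2.4) hold. Therefore
$$\Big(\frac{\Gamma^2}2-\kappa\Big)\sum_{k=\ell+1}^N\|u_k\|^2\le c_2V_0.$$
Let $N\to\infty$ and use Lemma 3.1 for the first terms. For the original run, to which we now return, this gives $\sum_{k\ge0}\|u_k\|^2\le c_3V_0$.

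By (2.5),
$$\|y_{k+1}\|^2-\|y_k\|^2+\|e_k\|_A^2\le\|r_k\|^2\le\kappa\|u_k\|^2.$$
Summation proves (3.1), and also $V_k\le c_4V_0$ for all $k$. Next,
$$\rho\beta_1\|y_{k+1}\|^2\le\|r_k-e_k\|^2\le(1+\kappa)\|e_k\|_A^2.$$
Thus $\sum_{k\ge1}V_k\le c_5V_0/\varepsilon$, where $\varepsilon=\min\{1,\rho\beta_1\}$.

Every tail of a run is a run, so $V_k\le c_4V_j$ for $j\le k$. Summing over $j=1,\dots,k$ gives $kV_k\le c_4c_5V_0/\varepsilon$. Applied to tails, this shows that the error is at least halved in every $\lceil2c_4c_5/\varepsilon\rceil$ iterations, which proves (3.2). $\square$

With exact inner solutions, the worst multiplier error contracts by the factor $1/(1+\rho\beta_1)$ per iteration. The exponent in (3.2) therefore has the right order as $\rho\beta_1\to0$.

## 4 Sharpness of the Bound

We construct a run whose frequencies are the zeros of $\chi$. Let $Z$ be the set of these zeros, and put
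$$\omega_z=-\frac1{z\chi'(z)}\quad(z\in Z),\qquad\Omega=\frac2{\Gamma-\delta},$$
where $\chi'=d\chi/dz$. In this section, sums without an index run over $z\in Z$.

**Lemma 4.1.** *For $z=e^{\pm i\theta}\in Z$ with $0<\theta\le\pi$, there are positive numbers $\alpha_z=\alpha_{\bar z}$ and $\nu_z=2\sigma\eta(\theta)\alpha_z$ such that $\omega_z=\alpha_z(1-\bar z)+\nu_z$. Moreover,*
$$\sum\omega_zz^j=0\quad(1\le j\le\ell),\qquad\sum\omega_z=\Omega,\qquad\sum s\,\omega_z=1,\qquad\sum\nu_z=\frac2\Gamma.\tag{4.1}$$

**Proof:** By conjugation it suffices to treat $z=e^{i\theta}$. If $\theta<\pi$, then $\omega_z=-iz^{-n/2}/(CF')$ and $\eta=U/C$. Take $\alpha_z=-1/(F'\sin\theta)>0$. The conjugate of (2.8) gives
$$\alpha_z(1-\bar z)+\nu_z=2\sigma\alpha_z\big(iz^{-1/2}+U/C\big)=\omega_z.$$
If $\theta=\pi$, then $\omega_{-1}=2/(n\Gamma-1)$, and we take $\alpha_{-1}=\omega_{-1}/(2\Gamma)$. In both cases $\nu_z>0$ by Lemma 2.4(iii).

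Partial fractions give
$$\frac1{\chi(\zeta)}=\sum\frac{\omega_z}{1-\bar z\zeta}.$$
Expansion at infinity and evaluation at $\zeta=0$ and $\zeta=1$ yield the first three relations in (4.1).

For the last one, take real parts and let $\zeta\to-1$ along the unit circle. Since $\operatorname{Re}\frac2{1+\zeta^n}=1$, the left side tends to $1/F(\pi)$. Each $z\ne-1$ contributes $\nu_z/2$. For odd $n$, the point $z=-1$ contributes $\nu_{-1}/2+\alpha_{-1}$. Inserting the values of $F(\pi)$ and $\alpha_{-1}$ gives $\sum\nu_z=2/\Gamma$ for both parities. $\square$

**Theorem 4.2.** *Let $\ell\ge1$ and $\rho,\lambda>0$. There is a problem (1.1) with $p=m=\ell+1$ and $B=\lambda I$, and a sequence $(x^k,\mu^k)$ that is a run of Algorithm 2.1 for every $M\ge M_\ell$, such that $\|Dx^k-d\|$ is a positive constant.*

**Proof:** Identify $\mathbb R^n$ isometrically with the functions $v:Z\to\mathbb C$ that satisfy $v(\bar z)=\overline{v(z)}$, with $\|v\|^2=\sum|v(z)|^2$. Let $E$ be multiplication by $\sqrt{\nu_z/\alpha_z}$. Take $B=\lambda I$, $D=\sqrt{\lambda/\rho}\,E$, $c=0$ and $d=0$. For $k\in\mathbb Z$ put
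$$e_k=\sqrt{\alpha_z}\,z^k,\qquad u_k=\sqrt{\nu_z}\,z^k,\qquad y_{k+1}=su_k,\qquad r_k=\frac{s\,\omega_z}{\sqrt{\alpha_z}}\,z^k.\tag{4.2}$$
These sequences satisfy (2.3), because $s\omega_z=\alpha_z+s\nu_z$. With $\Delta_k=e_k-e_{k-1}$ we have
$$\langle r_k,\Delta_{k+1-j}\rangle=-\sum\omega_zz^j.\tag{4.3}$$
So (2.2) follows from (4.1).

Equality holds in (2.10) for each $z\in Z$ with $a=\alpha_z/\nu_z$; in the lower half plane this follows by conjugation. Multiply these equalities by $\nu_z$ and add. The terms containing $P-1$ sum to $\sum_j\pi_j\langle r_k,e_{k-j}-e_k\rangle=0$. Hence
$$\|r_k\|^2=\frac{\Gamma^2}2\|u_k\|^2,\qquad\|u_k\|^2=\frac2\Gamma.\tag{4.4}$$
Thus (2.1) holds, with equality when $M=M_\ell$. $\square$

The sequence remains a run if $x^{-2},\dots,x^{-\ell}$ are replaced by $x^{-1}$, since this only removes conditions from (2.2). Examples with $m<p$ are obtained by appending unconstrained variables that stay at zero.

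For $\ell\ge2$, the conjugate gradient method itself produces this run.

**Theorem 4.3.** *Let $\rho,\lambda>0$, and let Step 1 be carried out by Algorithm 2.2.*

*(i) For each $\ell\ge2$ there are a problem (1.1) with $B=\lambda I$, a matrix $K$ independent of $k$, and starting vectors $\mu^0,x^{-1},\dots,x^{-\ell}$ such that the method fails to converge for every $M\ge M_\ell$.*

*(ii) Let $\varepsilon>0$. For all sufficiently large $\ell$ there are a problem (1.1) with smallest Hessian eigenvalue $\lambda$, and starting vectors, such that the method with $K=I$ fails to converge for every $M\ge(\sqrt2+\varepsilon)M_\ell$.*

**Proof:** By scaling we may take $\rho=\lambda=1$. We use the problem of Theorem 4.2, with starting vectors given by (4.2). For (i) it suffices, by induction, to find $K$ such that $x^{k,1}=e_k$ whenever the earlier iterates are those of (4.2).

*The first inner step.* Let $W=\operatorname{span}\{\Delta_{k-1},\dots,\Delta_{k-\ell+1}\}$, so that $\mathcal A_k=e_{k-1}+W$. Any $n$ consecutive vectors $\Delta_j$ are independent, by the Vandermonde determinant. Hence (4.3) gives
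$$r_k^\perp=W+\mathbb R\Delta_k,\qquad r_{k-1}\perp W,\qquad\langle r_{k-1},\Delta_k\rangle=-\Omega.$$
Let a subscript $*$ refer to the $A^{-1}$ inner product, and put
$$\varrho=\|r_k\|_*^2,\qquad\gamma=\langle r_k,r_{k-1}\rangle_*/\varrho.$$
Neither number depends on $k$. The number $\gamma$ is a weighted mean of $\operatorname{Re}z$ over $Z$, and $|\gamma|<1$.

The nonzero vector $w=A^{-1}(\gamma r_k-r_{k-1})$ lies in $r_k^\perp$ and is $A$-orthogonal to $W$. The vector $e_k-x^{k,0}$ lies in $\Delta_k+W$ and is also $A$-orthogonal to $W$. It therefore equals $bw$, where
$$b=\frac{\langle\Delta_k,Aw\rangle}{\|w\|_A^2}=\frac\Omega{\varrho(1-\gamma^2)}>0.$$
Consequently
$$g^{k,0}=r_k-bAw=b(r_{k-1}-\gamma_0r_k)\ne0,\qquad\gamma_0=\gamma-1/b.$$
Let $K$ be multiplication by positive numbers $K_z=K_{\bar z}$ that satisfy
$$\sum K_z|r_k(z)|^2(\operatorname{Re}z-\gamma_0)=0.\tag{4.5}$$
This condition is independent of $k$, and it says that $Kg^{k,0}\in r_k^\perp$. Moreover $Kg^{k,0}\notin W$, because $g^{k,0}\perp W$. The search space for $x^{k,1}$ is then $e_{k-1}+r_k^\perp$, on which the minimizer is $e_k$.

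*Existence of $K$.* We must show that $\operatorname{Re}z-\gamma_0$ takes both signs on $Z$. It takes a positive value because $\gamma_0<\gamma$. To find a negative value, we bound $\gamma_0$ from below. We have
$$|\omega_z|^2=\nu_z^2+\alpha_z(\alpha_z+\nu_z)|1-z|^2,\qquad2\operatorname{Re}\omega_z=\alpha_z|1-z|^2+2\nu_z.$$
Hence
$$2\varrho(1-\gamma)=\|r_k-r_{k-1}\|_*^2=\sum\frac{|\omega_z|^2}{\alpha_z+\nu_z}<2\Omega-\frac2\Gamma=\Omega\Big(1+\frac\delta\Gamma\Big).\tag{4.6}$$
Real parts in (4.1) give $\sum(\alpha_z+\nu_z)\operatorname{Re}z=\sum\alpha_z$ and $\sum(\alpha_z+\nu_z/2)=1$. Therefore
$$\|e_k+e_{k-1}\|_A^2=4,\qquad\|\Delta_k\|_A^2=4/\Gamma.\tag{4.7}$$
Since $\langle r_k,e_k+e_{k-1}\rangle=2$, the Cauchy–Schwarz inequality yields $\varrho\ge1$. Now (4.6) implies
$$1-\gamma<\frac{1+\delta/\Gamma}{\Gamma-\delta},\qquad1+\gamma_0>\frac{1+\gamma}2\Big(1-\frac\delta\Gamma\Big).\tag{4.8}$$
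For $n\ge3$ we have $\delta\le\frac23$ and $\Gamma\ge\frac83$. Indeed, $\Lambda_3=\frac53$, and for $n\ge4$ the four outer cosecant terms give $\Lambda_n\ge\frac{16}{3\pi}>\frac53$. Thus (4.8) gives $\gamma>\frac38$ and $1+\gamma_0>\frac{33}{64}$, so that $\gamma_0>-\frac12$.

Let $z_*$ be a leftmost point of $Z$. For odd $n$ it is $-1$. For even $n\ge4$ write $\theta_{n/2}=\pi-t$, where $\pi/n<t<3\pi/n$. Then
$$0<\eta(\theta_{n/2})=\frac UC=-\frac{\cos((n-1)t/2)}{\cos(nt/2)},$$
which forces $t<\pi/(n-1)\le\pi/3$. In both cases $\operatorname{Re}z_*<-\frac12<\gamma_0$. This proves (i).

*Removing the preconditioner.* As $n\to\infty$ we have $\Gamma\to\infty$ and $\operatorname{Re}z_*\to-1$, and (4.8) gives $\liminf\gamma_0\ge0$. Also $b\Omega=\|bw\|_A^2\le\|\Delta_k\|_A^2\le2\Omega$, so $\gamma_0<\frac12$. From $\nu_z/\alpha_z\le2\Gamma$ and (4.7),
$$\|r_k-r_{k-1}\|^2=\sum\frac{\nu_z^2}{\alpha_z}+\|\Delta_k\|_A^2\le4+\frac4\Gamma,$$
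whereas $\|r_k\|^2=\Gamma$ by (4.4). Hence $\gamma_1=\langle r_k,r_{k-1}\rangle/\|r_k\|^2$ tends to $1$, and it exceeds $\gamma_0$ for large $n$.

We can then satisfy (4.5) with $K_z>1$ at $z_*,\bar z_*$ and $K_z=1$ elsewhere. For this choice,
$$\|K^{1/2}r_k\|^2=\Big(1+\frac{\gamma_1-\gamma_0}{\gamma_0-\operatorname{Re}z_*}\Big)\|r_k\|^2\le(2+o(1))\|r_k\|^2.$$
The substitution $x=K^{1/2}x'$ turns the run into an unpreconditioned one for the Hessian $K$ and the constraint matrix $EK^{1/2}$. The smallest Hessian eigenvalue is $1$, the gradients are $K^{1/2}r_k$, and the feasibility errors are unchanged. Now (ii) follows from (4.4). $\square$

## 5 Numerical illustration

Table 1 evaluates (1.3). For comparison, the condition of [3] is $M^2/(\rho\lambda)\le1$.

*Table 1. Critical values of $M^2/(\rho\lambda)$*

| $\ell$ | 1 | 2 | 3 | 4 | 9 | 99 |
|---|---|---|---|---|---|---|
| $\Lambda_{\ell+1}$ | $\sqrt2$ | $5/3$ | 1.848 | 1.989 | 2.429 | 3.894 |
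| $M_\ell^2/(\rho\lambda)$ | $\frac32+\sqrt2$ | $32/9$ | 4.05 | 4.47 | 5.88 | 11.98 |

The case $\ell=2$ can be checked by hand. Here
$$P(z)=\tfrac19(25-8z-8z^2),\qquad\chi(z)=(1+z)(1-\tfrac32z+z^2).$$
Take $\rho=1$, $B=I$, $D=\operatorname{diag}(1,1,\sqrt{10/3})$, $c=d=0$ and $\cos\theta=\frac34$. Up to a common factor, the run (4.2) is
$$x^k=\big(\cos k\theta,\ \sin k\theta,\ (-1)^k\sqrt{3/32}\big)^T,$$
$$r^k=\big(2\cos(k-1)\theta,\ 2\sin(k-1)\theta,\ (-1)^k\sqrt{2/3}\big)^T,$$
with $\mu^{k+1}=D^{-1}(r^k-x^k)$. One finds $(r^k)^Tx^{k-j}=\frac74$ for $j=0,1,2$. Also $\|r^k\|^2=\frac{14}3$ and $\|Dx^k\|^2=\frac{21}{16}$, whose ratio is $\frac{32}9$. Algorithm 2.2 generates this run with $K=\operatorname{diag}(1,1,6)$.

## 6 Conclusions

For a fixed penalty and inner solvers that satisfy the Galerkin condition (2.2), the adaptive precision control of [5] guarantees convergence on all problems (1.1) with smallest Hessian eigenvalue $\lambda$ exactly when $M<(1+\Lambda_{\ell+1})\sqrt{\rho\lambda/2}$. For warm-started conjugate gradients, this lowers the sufficient penalty of [3] by a factor of about $2.9$ with no extra inner work. Recycling lowers it further, by a factor asymptotic to $\frac2{\pi^2}\log^2\ell$.

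For Algorithm 2.2 with arbitrary fixed preconditioners and starting vectors, the threshold is exact when $\ell\ge2$. Without preconditioning, we have determined it only up to a factor $\sqrt2+o(1)$ as $\ell\to\infty$. We have not proved sharpness for Algorithm 2.2 when $\ell=1$, or when the starting vectors are required to coincide. The convergence guarantee of Theorem 3.2 covers all these cases.
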